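# Parking 3-sphere swimmer with convex costs

Claude

*Autonomous unpublished manuscript*

## Optimal small strokes, and sharp bounds for planar and elliptic ones

**Abstract.** We study the parking 3-sphere swimmer ($\mathsf{sPr}_3$) in the leading-order model of small strokes, where Alouges and Di Fratta showed that the viscous energy is minimized by ellipses. We replace this energy by a convex superlinear cost of the arm velocities, which may include speed limits. The minimal cost of every displacement is expressed through plane sections of convex sets. Optimal strokes need not be planar. However, at no greater cost, a planar stroke always achieves $1/2$ of the displacement, and $3/4$ of it if the cost is even. For powers of norms, we also determine the largest factor by which sinusoidal strokes can be outperformed. It never exceeds $8\pi/(9\sqrt3)$, a value attained by the pure rotation of a swimmer with arms of bounded speed. All these constants are sharp.

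## 1. Introduction

At low Reynolds number a swimmer gains nothing from a shape change that it later retraces [Pur77]. It has to describe a loop in its space of shapes, called a *stroke*, and its displacement depends on the loop but not on the pace. Which loop is best depends on how the effort is measured.

The swimmer $\mathsf{sPr}_3$ consists of three balls on coplanar telescopic arms, and it can control both its position and its orientation in the plane [ADH+13]. Alouges and Di Fratta [AD16, Theorem 12] proved that, for small strokes, every displacement is reached with least viscous dissipation along an ellipse $(\cos t)u+(\sin t)v$. Ellipses are also optimal for small strokes of multi-link swimmers [ADG+19], and the 4-sphere swimmer has been solved in [ALW22]. These results rely on a quadratic cost. An artificial swimmer, however, has motors with a top speed, and they may share a power supply or extend more easily than they retract. Such features lead to convex costs which are not quadratic.

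With two shape variables and a homogeneous cost, the resulting problem is the isoperimetric problem of the Minkowski plane [Bus47, Ber94]. With three, it is a sub-Finsler problem on the free nilpotent group of rank 3 and step 2. The quadratic case on this group was solved in [Mya02]. For strictly convex sets of admissible velocities, Sachkov [Sac19] showed that the momentum of an extremal is constant or runs along a plane section of the polar set. His result does not select the plane that is optimal for a given displacement, nor does it give the minimal cost.

Our aim is to find how far the strokes of [AD16] can be improved, within the same leading-order model, when the cost is only convex. We first compute the minimal cost (Theorem 2). The main result is Theorem 8, which gives the exact worst-case loss of planar strokes for convex superlinear costs, and of sinusoidal strokes for powers of norms. The worst case among norms is a very natural one: turning on the spot with three arms that have the same top speed. Three triangular waves then rotate the swimmer about $61\%$ further per period than the best sinusoidal stroke.

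The proof rests on two sharp inequalities between the shadow of a convex body of $\mathbb R^3$ and the shadows of its plane sections. Inequalities of this form were obtained in every dimension by Makai and Martini [MM96]. We are not aware of an earlier determination of the best constants in dimension three (see Remark 14).

Section 2 sets up the control problem and section 3 solves it. Section 4 makes the solution explicit for arms of bounded speed. Section 5 compares optimal strokes with planar and elliptic ones.

## 2. The swimming problem with a convex cost

### 2.1. The displacement in the range of small strokes

Let $I:=[0,2\pi]$, and let $\langle\cdot\rangle$ denote the average over $I$. A **stroke** is an absolutely continuous $2\pi$-periodic curve $\xi$ in $\mathbb R^3$. Its components are the deviations of the arm lengths from a common reference value. Its **vector area** is

$$\mathcal A(\xi):=\frac12\int_I\xi\times\dot\xi\,dt. \tag{1}$$

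By [AD16, (54)], the net change of position and orientation is, to leading order,

$$\delta p=2\big(\alpha\,\tau_1\cdot\mathcal A(\xi),\ \alpha\,\tau_2\cdot\mathcal A(\xi),\ \gamma\,\tau_3\cdot\mathcal A(\xi)\big), \tag{2}$$

where $\tau_1=(0,-1,1)$, $\tau_2=(-2,1,1)/\sqrt3$ and $\tau_3=(1,1,1)$. All our results concern this model, with nonzero hydrodynamic constants $\alpha,\gamma$. Prescribing $\delta p\neq0$ then amounts to prescribing $\mathcal A(\xi)=w\ne0$. Pure rotations correspond to $w\parallel(1,1,1)$.

A stroke is **planar** if it lies in a plane, which is then orthogonal to $w$. It is **sinusoidal** if it has the form $(\cos t)u+(\sin t)v$.

### 2.2. The costs

The cost of a stroke is $\int_I\Phi(\dot\xi)\,dt$, where $\Phi$ satisfies the following

CONDITION 1. *The function $\Phi:\mathbb R^3\to[0,\infty]$ is convex and lower semicontinuous, $\Phi(0)=0$, and $\Phi(v)/|v|\to\infty$ as $|v|\to\infty$.*

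For instance, $\Phi$ may equal the viscous dissipation on a cube of admissible velocities and $+\infty$ outside it. We set

$$E(w):=\inf\Big\{\int_I\Phi(\dot\xi)\,dt\ :\ \mathcal A(\xi)=w\Big\}, \tag{3}$$

and we write $E_{\rm pl}(w)$ for the infimum over planar strokes. The Legendre transform $H:=\Phi^*$ is finite and convex, with $H\geqslant H(0)=0$. Its sublevel sets

$$M_r:=\{y\in\mathbb R^3: H(y)\leqslant r\},\qquad r>0,$$

are closed convex neighbourhoods of the origin, possibly unbounded.

Homogeneous costs deserve their own notation. A **gauge** is the support function $\phi(v)=h_M(v):=\max_{y\in M}y\cdot v$ of a convex body $M$ having $0$ in its interior. It is a norm exactly when $M=-M$. We put

$$J_q(\xi):=\pi^2\langle\phi(\dot\xi)^q\rangle^{2/q}\quad(1\leqslant q<\infty),\qquad J_\infty(\xi):=\pi^2\operatorname*{ess\,sup}_I\phi(\dot\xi)^2. \tag{4}$$

These quantities are nondecreasing in $q$. Like $\mathcal A$, they are quadratic in the amplitude, so a ratio of costs at equal displacement is also a ratio of displacements at equal cost. Moreover $J_1=L^2/4$, where $L=\int_I\phi(\dot\xi)\,dt$ is the time needed to travel the loop under the speed limit $\phi\leqslant1$.

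### 2.3. Sections and shadows

We write $|D|$ for the area of a plane set $D$, and $\mathrm{pr}_w$ for the orthogonal projection onto $w^\perp$. For a convex set $M$ we define

$$\mathcal S(M,w):=|w|\sup_P|\mathrm{pr}_w(M\cap P)|,\qquad \mathcal P(M,w):=|w|\,|\mathrm{pr}_wM|, \tag{5}$$

where $P$ ranges over all affine planes. Both functions are homogeneous of degree one in $w$, and $\mathcal S\leqslant\mathcal P$. If a compact set $D$ lies in a plane with unit normal $\nu$, then $|w|\,|\mathrm{pr}_wD|=|\nu\cdot w|\,|D|$.

## 3. Cost minimizing strokes

THEOREM 2. *Let $\Phi$ satisfy Condition 1 and let $w\neq0$. Then*

$$E(w)=\sup_{r>0}\Big(2\sqrt{\mathcal S(M_r,w)}-2\pi r\Big), \tag{6}$$

$$E_{\rm pl}(w)=\sup_{r>0}\Big(2\sqrt{\mathcal P(M_r,w)}-2\pi r\Big). \tag{7}$$

*Each of the two infima is attained when it is finite.*

Let $F$ denote the right-hand side of (6). We first show that $E(w)\geqslant F$. We then construct a stroke when $H$ is smooth, and finally pass to the limit.

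### 3.1. The lower bound

LEMMA 3. *Let $D$ be a nonempty compact convex subset of a plane with unit normal $\nu$. Every stroke satisfies*

$$\int_Ih_D(\dot\xi)\,dt\geqslant2\sqrt{|D|\,|\nu\cdot\mathcal A(\xi)|}. \tag{8}$$

**Proof.** By periodicity, translating $D$ does not change the integral, so we may assume $D\subset\nu^\perp$. Both sides then depend only on the projection of $\xi$ onto $\nu^\perp$, whose signed area is $\nu\cdot\mathcal A(\xi)$.

For a simple closed polygon, (8) is the classical anisotropic isoperimetric inequality (cf. [Bus47]). It holds for both orientations and needs no symmetry of $D$. A closed polygon in general position splits into simple ones. The integrals and the signed areas add, and the square root is subadditive, so (8) holds for it too. Such polygons are dense in $W^{1,1}$, where both sides are continuous. □

If $D\subset M_r\cap P$ is compact and convex, then $\Phi\geqslant h_D-r$. Integrating along a stroke, applying (8) and taking the supremum over $D$, $P$ and $r$, we obtain $E(w)\geqslant F$.

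### 3.2. The stroke associated with an optimal section

The differential equation used below is the equation of extremals of [Sac19]. The point is to choose the level and the plane so that the stroke closes up with the prescribed period and vector area.

PROPOSITION 4. *Let $\tilde H\geqslant H$ be smooth, with Hessian bounded below by a positive multiple of the identity. There is a stroke $\xi$ with*

$$\xi(0)=0,\qquad\mathcal A(\xi)=w,\qquad\int_I\tilde H^*(\dot\xi)\,dt\leqslant F.$$

**Proof.** Let $r_0:=\min\tilde H\geqslant0$. For $r\geqslant r_0$ and a plane $P$ with unit normal $\nu$ such that $\nu\cdot w\geqslant0$, put

$$D:=\{\tilde H\leqslant r\}\cap P,\qquad g(r,P):=2\sqrt{(\nu\cdot w)|D|}-2\pi r.$$

The function $g$ is continuous. The set $\{\tilde H\leqslant r\}$ lies in a ball of radius $C\sqrt{r-r_0}$ about the minimum point. For $r$ near $r_0$ it contains a ball of radius $c\sqrt{r-r_0}$ with $c>0$. Hence $g\to-\infty$ uniformly in $P$ as $r\to\infty$, and $\sup g>-2\pi r_0$. So $g$ has a maximum point $(r,P)$, and there $\nu\cdot w>0$ and $|D|>0$. Since $\tilde H\geqslant H$, we have $g(r,P)\leqslant F$.

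Put $\lambda:=\sqrt{|D|/(\nu\cdot w)}$. The field $\nu\times\nabla\tilde H$ is tangent to $\partial D$ and does not vanish there. Let $y$ solve

$$\dot y=\lambda\,\nu\times\nabla\tilde H(y),\qquad y(0)\in\partial D. \tag{9}$$

It runs around $\partial D$, counterclockwise about $\nu$, with some least period $T$.

Let $\kappa\in\mathbb R$ and let $f$ be an affine function on $P$. Replace $r$ by $r+\varepsilon\kappa$, and $P$ by its image under $z\mapsto z+\varepsilon f(z)w$. This map does not move projections onto $w^\perp$. Hence $(\nu\cdot w)|D|$ is replaced by

$$(\nu\cdot w)\,\big|\{z\in P:\tilde H(z+\varepsilon f(z)w)\leqslant r+\varepsilon\kappa\}\big|.$$

At $\varepsilon=0$, the area in this expression has derivative

$$\int_{\partial D}\frac{\kappa-f\,w\cdot\nabla\tilde H}{|\nu\times\nabla\tilde H|}\,ds=\lambda\int_0^T\big(\kappa-f(y)\,w\cdot\nabla\tilde H(y)\big)\,dt.$$

The derivative of $g$ is $\lambda^{-1}$ times this quantity, minus $2\pi\kappa$. It vanishes for all $\kappa$ and $f$, so

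$$T=2\pi,\qquad\int_If(y)\,w\cdot\nabla\tilde H(y)\,dt=0\quad\text{for every affine }f. \tag{10}$$

Define $\xi(t):=\int_0^t\nabla\tilde H(y(s))\,ds$. By (9),

$$y(t)=y(0)+\lambda\,\nu\times\xi(t). \tag{11}$$

Thus $\xi(2\pi)$ is parallel to $\nu$. It is orthogonal to $w$ by (10) with $f=1$. As $\nu\cdot w\ne0$, it vanishes, and $\xi$ is a stroke.

An integration by parts gives $\int_I(w\cdot\dot\xi)\,\xi\,dt=w\times\mathcal A(\xi)$. By (10) and (11), this vector is parallel to $\nu$. Being orthogonal to $w$, it vanishes as well, so $\mathcal A(\xi)\parallel w$. Comparing enclosed areas in (11) gives $|D|=\lambda^2\,\nu\cdot\mathcal A(\xi)$. Therefore $\mathcal A(\xi)=w$.

Finally, $\tilde H^*(\dot\xi)=y\cdot\dot\xi-r$, and (11) yields

$$\int_I\tilde H^*(\dot\xi)\,dt=2\lambda\,\nu\cdot w-2\pi r=g(r,P)\leqslant F.\qquad\square$$

### 3.3. From smooth to general costs

Suppose $F<\infty$. Let $H_j:=H*\varrho_j+|y|^2/j$, where $\varrho_j$ is an even mollifier supported in the ball of radius $1/j$. Then $H_j\geqslant H$ by Jensen's inequality, and $H_j\to H$ locally uniformly. Let $\xi_j$ be the strokes given by Proposition 4.

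For each $R\geqslant0$ we have $H_j^*(v)\geqslant R|v|-C_R$, with $C_R$ independent of $j$. Hence the $\dot\xi_j$ are equi-integrable. Along a subsequence, $\dot\xi_j\rightharpoonup\dot\xi$ in $L^1$ and $\xi_j\to\xi$ uniformly, so that $\mathcal A(\xi)=w$. For every bounded measurable $y:I\to\mathbb R^3$,

$$\int_I\big(y\cdot\dot\xi-H(y)\big)\,dt=\lim_j\int_I\big(y\cdot\dot\xi_j-H_j(y)\big)\,dt\leqslant F.$$

Since $\Phi=H^*$, the supremum over $y$ gives $\int_I\Phi(\dot\xi)\,dt\leqslant F$. This proves (6) and the attainment of $E(w)$.

For planar strokes, apply this result to the function equal to $\Phi$ on $w^\perp$ and to $+\infty$ elsewhere. It satisfies Condition 1, and its Legendre transform is $y\mapsto\inf_sH(y+sw)$. For every $\varepsilon>0$, the sublevel set of this transform at height $r$ lies between $M_r+\mathbb Rw$ and $M_{r+\varepsilon}+\mathbb Rw$. Since $\mathcal S(M+\mathbb Rw,w)=\mathcal P(M,w)$, we obtain (7). Theorem 2 is proved. □

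### 3.4. Homogeneous costs

COROLLARY 5. *Let $\phi=h_M$ be a gauge and let $1\leqslant q\leqslant\infty$. The minimum of $J_q$ over strokes of vector area $w\neq0$ is $\mathcal S(M,w)$. Its minimum over the planar ones is $\mathcal P(M,w)$.*

**Proof.** Since $J_q\geqslant J_1$, the lower bounds follow from Lemma 3. We take $D=M\cap P$ in the first case and $D=\mathrm{pr}_wM$ in the second.

For the upper bound, rescale $w$ so that $\mathcal S(M,w)=\pi^2$. Let $\Phi$ be $0$ on $\{\phi\leqslant1\}$ and $+\infty$ elsewhere. Then $M_r=rM$, and (6) gives $E(w)=0$. So some stroke of vector area $w$ has $J_\infty\leqslant\pi^2$. The planar case follows in the same way from (7). □

**Remark 6.** If $\phi(v)^2=Gv\cdot v$, then $M$ is an ellipsoid and $\mathcal S=\mathcal P=\pi\sqrt{\det G}\,|G^{-1/2}w|$. The minimal energy $\frac2\pi\mathcal S$ is the one found in [AD16].

Conversely, let $M$ be smooth and strictly convex. The equality $\mathcal S(M,w)=\mathcal P(M,w)$ says that the points where lines parallel to $w$ touch $M$ lie in one plane. By a theorem of Blaschke (see [Mar59]), only ellipsoids have this property for every $w$. For any other such $M$, some displacement has no planar optimal stroke.

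## 4. Arms of bounded speed

Here $\phi(v)=\max_i|v_i|$, and $M$ is the octahedron with vertices $\pm e_i$.

PROPOSITION 7. *Under the constraints $|\dot\xi_i|\leqslant1$, a closed loop of vector area $w\neq0$ can be performed in time $T>0$ if and only if*

$$8\max_i|w_i|\leqslant T^2\quad\text{and}\quad\sum_{i=1}^3\sqrt{T^2-8|w_i|}\geqslant T. \tag{12}$$

*In that case each arm can be taken to follow a triangular wave of period $T$.*

**Proof.** By scaling we take $T=2$. Reflections of the coordinates and time reversal produce all sign changes of $w$, so we assume $w_i\geqslant0$. When all $w_i\leqslant1/2$, put $\rho_i:=\sqrt{1-2w_i}$. The second condition in (12) reads $\sum\rho_i\geqslant1$.

Suppose first that $\sum\rho_i=1$. Let $d_i:=(1-\rho_i)/2$, so that $\sum d_i=1$. Consider the hexagon with successive edges $a,b,c,-a,-b,-c$, where

$$a=d_1(1,-1,-1),\qquad b=d_3(1,1,-1),\qquad c=d_2(-1,1,-1). \tag{13}$$

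At full speed it is travelled in time $2$, and each coordinate is a triangular wave. Its vector area is $a\times b+a\times c+b\times c$, whose $i$-th component is $2d_i(1-d_i)=w_i$.

Suppose next that $\sum\rho_i>1$ and, say, $w_1=1/2$. By continuity, $(w_2,w_3)=\kappa(w_2',w_3')$ for some $\kappa\in[0,1]$ and some vector $(1/2,w_2',w_3')$ covered by the first case. We take the stroke for that vector and multiply $\xi_1$ by $\kappa$. Any other $w$ satisfying (12) is a smaller multiple of a vector already treated, and it suffices to shrink the stroke.

For the converse, Corollary 5 shows that time $2$ requires $\mathcal S(M,w)\leqslant1$. The coordinate sections of $M$ have area $2$, so $w_i\leqslant1/2$. Suppose that $\sum\rho_i<1$. Choose $s_i>\rho_i$ with $\sum s_i=1$, and put $n_i:=1/s_i$. The section $M\cap n^\perp$ is the hexagon with vertices $(s_ie_i-s_je_j)/(s_i+s_j)$, $i\neq j$. Adding the cross products of consecutive vertices, we find its vector area

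$$N=\frac{2s_1s_2s_3}{\prod_{i<j}(s_i+s_j)}\,n=\frac{2n}{n_1+n_2+n_3-1}.$$

Since $2w_i>1-s_i^2$, we have $2n\cdot w>n_1+n_2+n_3-1$. Thus $\mathcal S(M,w)\geqslant N\cdot w>1$, a contradiction. □

In particular, $\mathcal S(M,(1,1,1))=9/4$. A fastest pure rotation is produced by three equal triangular waves, shifted by a third of a period.

## 5. The loss of planar and elliptic strokes

Define

$$m_q:=\Big(\frac6\pi\int_0^{\pi/6}\cos^qt\,dt\Big)^{2/q},\qquad m_\infty:=1,\qquad C_q:=\frac{8\pi}{9\sqrt3}\,m_q. \tag{14}$$

THEOREM 8. *Let $w\neq0$.*

*(i) For every $\Phi$ satisfying Condition 1 we have $E_{\rm pl}(\tfrac12w)\leqslant E(w)$. If $\Phi$ is even, then $E_{\rm pl}(\tfrac34w)\leqslant E(w)$.*

*(ii) For every norm $\phi=h_M$ there is a sinusoidal stroke $\xi$ of vector area $w$ such that*

$$J_q(\xi)\leqslant C_q\,\mathcal S(M,w)\qquad\text{for all }1\leqslant q\leqslant\infty.$$

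*(iii) For every gauge $\phi=h_M$ there is a sinusoidal stroke $\xi$ of vector area $w$ such that $J_1(\xi)\leqslant\frac8\pi\,\mathcal S(M,w)$.*

*None of these constants can be improved. The constants $C_q$, and $3/4$ with $\Phi=\phi^2$, are attained by pure rotations, both for $\phi(v)=\max_i|v_i|$ and for $\phi(v)=\sum_i|v_i|$.*

**Remark 9.** One has

$$C_1=\frac8{\sqrt3\,\pi}\approx1.470,\qquad C_2=\frac23+\frac{4\pi}{9\sqrt3}\approx1.473,\qquad C_\infty=\frac{8\pi}{9\sqrt3}\approx1.612.$$

A loop travelled at constant $\phi$-speed has $J_q=J_1$. Hence, if ellipses may be travelled at any pace, the sharp loss for every $q$ is $C_1$ among norms and $8/\pi$ among gauges.

The proof has four steps. In STEP 1 (sections 5.1 and 5.2) we enclose the shadow of $M$ in a triangle or a parallelogram whose area is at most twice that of the shadow of some section. In STEP 2 (section 5.3) we pass from the triangle to a hexagon inscribed in a small ellipse. STEP 3 (section 5.4) derives the inequalities, and STEP 4 (section 5.5) shows that they are sharp.

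In sections 5.1 and 5.2, $M$ is a convex body with $0$ in its interior, $|w|=1$ and $Q:=\mathrm{pr}_wM$. In both proofs we may assume that $M$ is smooth and strictly convex. Indeed, there are such bodies between $M$ and $(1+\varepsilon)M$, symmetric if $M$ is. Convex polygons of bounded area which contain $Q$ are uniformly bounded, so we can pass to the limit as $\varepsilon\to0$.

Under this assumption $Q$ is strictly convex with $C^1$ boundary. For a unit vector $e\in w^\perp$, let $x(e)$ be the point of $\partial Q$ with outer normal $e$. Every $x\in\partial Q$ is the projection of a unique point $\hat x\in M$, which depends continuously on $x$.

### 5.1. The symmetric case: a triangle around the shadow

We use a family of inscribed and circumscribed triangles known in computational geometry [CM92]. A sign change selects a member of the family that lifts to a plane through the origin.

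PROPOSITION 10. *If $M=-M$, then $Q$ lies in a triangle of area at most $2\mathcal S(M,w)$.*

**Proof.** Fix $e$, and put $a:=x(e)$ and $h:=h_Q(e)$. For $0\leqslant s\leqslant2h$, let $\ell(s)$ be the length of the chord $Q\cap\{e\cdot x=h-s\}$. We call $s$ its depth. The function $\ell$ is concave, symmetric about $h$, zero at both ends and $C^1$ in between.

The product $s\ell(s)$ is strictly log-concave, so it has a unique maximum point $s_*$. With $\ell_*:=\ell(s_*)$, we have

$$\ell'(s_*)=-\ell_*/s_*<0, \tag{15}$$

and hence $s_*>h$. Let $b,c$ be the ends of the chord of depth $s_*$, labelled so that $(w\times e)\cdot(b-c)>0$.

By (15), the tangents to $Q$ at $b$ and $c$ cut a segment of length $\ell_*(2-s/s_*)$ on the line of depth $s$. Together with the tangent at $a$, they bound a triangle containing $Q$. It has base $2\ell_*$ and height $2s_*$, so its area is $2\ell_*s_*$.

The hexagon $\operatorname{conv}\{\pm a,\pm b,\pm c\}$ consists of the parallelogram with vertices $\pm b,\pm c$ and of two triangles with apexes $\pm a$. Its area is

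$$\ell_*(2s_*-2h)+\ell_*(2h-s_*)=\ell_*s_*.$$

Now let $e$ vary. By uniqueness of $s_*$, the points $a,b,c$ depend continuously on $e$. They change sign with $e$, and so do their lifts. The continuous function $e\mapsto\det(\hat a,\hat b,\hat c)$ is therefore odd, and it vanishes for some $e$.

For this $e$, the points $\pm\hat a,\pm\hat b,\pm\hat c$ lie in one plane section of $M$. The shadow of that section contains the hexagon. Hence $\ell_*s_*\leqslant\mathcal S(M,w)$. □

### 5.2. The general case: a parallelogram around the shadow

The pairs of quadrilaterals and parallelograms below are those of [Rot19].

PROPOSITION 11. *For every $M$, the shadow $Q$ lies in a parallelogram of area at most $2\mathcal S(M,w)$.*

**Proof.** Put $d(e):=x(e)-x(-e)$ and $e^*:=w\times d(e)/|d(e)|$. Consider the ordered quadruple

$$X(e):=\big(x(e),\,x(e^*),\,x(-e),\,x(-e^*)\big).$$

The tangents at these points bound a parallelogram containing $Q$. Two of its sides are parallel to $d(e)$ and have length $|d(e)|$. Its area is thus $|d(e)|$ times the width of $Q$ in the direction $e^*$, which is twice the area of the quadrilateral $X(e)$. So it suffices to find $e$ for which the four lifts of $X(e)$ are coplanar.

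Let $(e',e'')$ be a pair of unit vectors maximizing

$$(w\times d(e'))\cdot d(e'')=-(w\times d(e''))\cdot d(e').$$

For nonzero $v\in w^\perp$, the function $e\mapsto v\cdot d(e)$ is maximal only at $v/|v|$. Applying this in each variable gives $(e')^*=e''$ and $(e'')^*=-e'$. Thus $X(e'')$ is obtained from $X(e')$ by a cyclic shift by one place.

This is an odd permutation. The signed volume of the tetrahedron formed by the lifts of $X(e)$ therefore takes opposite values at $e'$ and $e''$. Being continuous in $e$, it vanishes somewhere. □

### 5.3. From the triangle to an ellipse

LEMMA 12. *Let $Q=-Q$ be a plane convex body contained in a triangle $\Delta$. Then $Q$ lies in a convex polygon $Z=-Z$ with at most six vertices such that $|Z|\leqslant\frac23|\Delta|$. Moreover, the vertices of $Z$ lie on an ellipse centered at $0$ which encloses an area of at most $\frac{4\pi}{9\sqrt3}|\Delta|$.*

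**Proof.** The statement is invariant under linear maps, and we may shrink $\Delta$ until its sides touch $Q$. So let $\Delta$ be equilateral, with outer unit normals satisfying $u_1+u_2+u_3=0$, and write

$$\Delta=\{x:\ u_i\cdot x\leqslant\ell_i,\ i=1,2,3\},\qquad\ell_i:=h_Q(u_i)>0.$$

Since $h_Q$ is a norm, the $\ell_i$ satisfy the triangle inequalities. Thus $\ell_i=\rho_j+\rho_k$ for $\{i,j,k\}=\{1,2,3\}$, where $\rho_i\geqslant0$ and at most one $\rho_i$ vanishes. Let $\sigma_1,\sigma_2,\sigma_3$ be the elementary symmetric functions of the $\rho_i$, and scale so that $\sigma_1=3$. Then $0<\sigma_2\leqslant3$, and $\Delta$ has height $6$ and area $12\sqrt3$.

Take $Z:=\Delta\cap(-\Delta)$. It is obtained by removing from $\Delta$ three non-overlapping corners of heights $2\rho_i$. Hence

$$|Z|=\Big(1-\frac19\sum_i\rho_i^2\Big)|\Delta|\leqslant\frac23|\Delta|.$$

The vertices of $Z$ are given by $u_i\cdot x=\ell_i$ and $u_j\cdot x=-\ell_j$ with $i\neq j$, so that $u_k\cdot x=\rho_i-\rho_j$. Substitution shows that they all satisfy

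$$\sum_i\rho_i(u_i\cdot x)^2=3\sigma_2-\sigma_3.$$

The quadratic form on the left has determinant $\frac34\sigma_2$. This ellipse therefore encloses the area $2\pi\beta/\sqrt3$, where $\beta:=(3\sigma_2-\sigma_3)/\sqrt{\sigma_2}$.

If $\sigma_2\leqslant9/4$, then $\beta\leqslant9/2<8/\sqrt3$. Otherwise we use Schur's inequality $\sigma_1^3+9\sigma_3\geqslant4\sigma_1\sigma_2$, which gives

$$\beta\leqslant\frac{5\sigma_2+9}{3\sqrt{\sigma_2}}\leqslant\frac8{\sqrt3},$$

because the middle expression increases on $[9/4,3]$. The enclosed area is at most $16\pi/3=\frac{4\pi}{9\sqrt3}|\Delta|$. □

### 5.4. The inequalities

Propositions 10 and 11 and Lemma 12 give, for every convex body $M$,

$$\mathcal P(M,w)\leqslant2\,\mathcal S(M,w),\qquad\text{and}\qquad\mathcal P(M,w)\leqslant\tfrac43\,\mathcal S(M,w)\ \text{ if }M=-M. \tag{16}$$

These bounds extend to the sets $M_r$ by intersecting them with large balls centered at $0$. If $\Phi$ is even, every $M_r$ is symmetric. Assertion (i) now follows from (6) and (7).

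For (ii) and (iii) we may assume $|w|=1$. Let $e(t)=(\cos t,\sin t)$ in an orthonormal basis of $w^\perp$, positively oriented about $w$. For a linear map $B$ of $w^\perp$ with $\det B=1$, the sinusoidal stroke with velocity $\dot\xi=\pi^{-1/2}Be(t)$ has vector area $w$, and

$$\phi(\dot\xi)=\pi^{-1/2}\,h_{B^{\mathsf T}Q}(e(t)). \tag{17}$$

For (ii), take the triangle of Proposition 10 and the polygon $Z$ of Lemma 12. Choose $B$ so that the vertices of $B^{\mathsf T}Z$ lie on a circle centered at $0$, whose radius $R$ satisfies

$$\pi R^2\leqslant\frac{8\pi}{9\sqrt3}\,\mathcal S(M,w).$$

Let $\delta(t)\in[0,\pi/2]$ be the angle between $e(t)$ and the nearest of these vertices. Then $h_{B^{\mathsf T}Q}(e(t))\leqslant R\cos\delta(t)$. There are at most six vertices, so $\delta\leqslant s$ holds on a fraction at most $6s/\pi$ of the period. Since the cosine decreases on $[0,\pi/2]$, it follows that $\langle\cos^q\delta\rangle^{2/q}\leqslant m_q$. By (17),

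$$J_q(\xi)\leqslant\pi R^2m_q\leqslant C_q\,\mathcal S(M,w),$$

and this also holds for $q=\infty$.

For (iii), choose $B$ so that $B^{\mathsf T}$ maps the parallelogram of Proposition 11 onto a square. Its side $\ell$ satisfies $\ell^2\leqslant2\mathcal S(M,w)$. The integral of a support function over the unit circle is the perimeter. Hence $J_1(\xi)\leqslant(4\ell)^2/(4\pi)\leqslant\frac8\pi\mathcal S(M,w)$.

### 5.5. Sharpness of the constants

LEMMA 13. *Suppose that $Q=\mathrm{pr}_wM$ is a regular polygon centered at $0$. Then the circle minimizes $J_q$ among sinusoidal strokes of vector area $w$.*

**Proof.** These strokes have velocity $Be(t)$ with $\pi\det B=|w|$. The quantity $N(B):=\sqrt{J_q}$ is convex and positively homogeneous in $B$. It is unchanged when $B$ is multiplied on the right by a rotation, so we may assume that $B$ is symmetric and positive definite. It is also invariant under conjugation by the rotations preserving $Q$. The average of these conjugates of $B$ is $\frac12(\operatorname{tr}B)\,\mathrm{Id}$. Therefore

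$$N(B)\geqslant\tfrac12(\operatorname{tr}B)\,N(\mathrm{Id})\geqslant N\big(\sqrt{\det B}\,\mathrm{Id}\big).\qquad\square$$

Let $w=(1,1,1)$. For $\phi(v)=\max_i|v_i|$, the shadow of the octahedron is a regular hexagon and $\mathcal P=3$. We found $\mathcal S=9/4$ in section 4.

For $\phi(v)=\sum_i|v_i|$, the body $M$ is the cube $[-1,1]^3$. Its shadow is again a regular hexagon, and $\mathcal P=12$. The loop with edges $e_1,-e_3,e_2,-e_1,e_3,-e_2$ has vector area $w$ and $J_1=9$. Together with (16), this gives $\mathcal S=9$.

In both cases $\mathcal P=\frac43\mathcal S$. For $\Phi=\phi^2$, Corollary 5 gives $E=\frac2\pi\mathcal S$ and $E_{\rm pl}=\frac2\pi\mathcal P$, so the constant $3/4$ is attained. If the hexagon has circumradius $R$, then $\mathcal P=\frac{3\sqrt3}2R^2|w|$. By Lemma 13, the best sinusoidal stroke has

$$J_q=\pi R^2|w|\,m_q=\frac{2\pi}{3\sqrt3}\,m_q\,\mathcal P=C_q\,\mathcal S.$$

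Finally, let $M$ be the tetrahedron with vertices $(\pm1,0,1)$ and $(0,\pm1,-1)$, so that

$$\phi(v)=\max\big(|v_1|+v_3,\ |v_2|-v_3\big),$$

and let $w=4e_3$. The shadow is a square of area $2$, so $\mathcal P=8$. The skew quadrilateral with edges

$$(2,0,-1),\quad(0,2,1),\quad(-2,0,-1),\quad(0,-2,1)$$

has vector area $w$ and $J_1=4$. With (16) we get $\mathcal S=4$, and the constant $1/2$ is attained for $\Phi=\phi^2$. By Lemma 13, the best sinusoidal stroke has $J_1=\frac4\pi\mathcal P=\frac8\pi\mathcal S$. The proof of Theorem 8 is complete. □

**Remark 14.** The function $\mathcal P(M,\cdot)$ is the support function of the projection body $\Pi M$. Likewise, $\mathcal S(M,\cdot)$ is the support function of the cross-section body $CM$, whose radius in the direction $\nu$ is the largest area of a section orthogonal to $\nu$. In $\mathbb R^3$ this body is convex [Mey99]. Thus (16) states that

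$$\Pi M\subset2\,CM,\qquad\text{and}\qquad\Pi M\subset\tfrac43\,CM\ \text{ if }M=-M.$$

The first constant is attained by the tetrahedron, and the second by the cube and the octahedron. These are the sharp three-dimensional forms of the inclusion of [MM96].

## 6. Conclusions

In the leading-order model, the planarity of the optimal strokes of $\mathsf{sPr}_3$ does not survive the passage from quadratic to convex costs. Leaving the plane can multiply the displacement by up to $4/3$ for even costs, and by up to $2$ otherwise, but never by more. Our bounds for sinusoidal strokes concern homogeneous costs only, and strokes of finite amplitude are not treated here.
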